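# The Price of Competitive Selection in Causal Strategic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision makers who select strategic agents want both to choose the best candidates and to make them improve. Vo et al. (2024) showed that these goals conflict for linear rules. We determine how much of the conflict survives when the decision makers may jointly use *any* mechanism, including nonlinear, random and interactive ones. Throughout, outcomes are linear, effort costs are quadratic, capacities are fixed, and rewards are unrestricted but cannot depend on later outcomes.

Firstly, for agents who share their effort technology and preferences, we characterise the whole frontier between selection and net improvement, under arbitrary confounding. If agents differ only in a baseline that has a density, one published score approaches this frontier as manipulation becomes small.

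Secondly, for the same agents, a fraction $2/(1+\sqrt{1+4\kappa})\geq 0.618$ of both full-information gains is always attainable, and no larger fraction can be guaranteed. Here $\kappa\in[0,1]$ measures how much the decision makers' causal parameters disagree.

Lastly, we extend the characterisation to private technologies and preferences. With common preferences, technologies within a factor $h$ of each other, and half of the selection gain retained, the guaranteed share of improvement is of exact order $1/h+\sqrt{\rho_{\min}}$, where $\rho_{\min}$ is the smallest capacity.

**Keywords:** Causal Inference · Strategic Learning · Mechanism Design

## 1 Introduction

Predictive models decide who is admitted, hired or granted a loan, and the people concerned adapt to them (Hardt et al., 2016). Some adaptations only raise a score, while others raise the outcome that the score was meant to predict. Telling them apart is a causal question (Miller et al., 2020). Causal strategic learning (CSL) asks how to learn the answer and act on it (Shavit et al., 2020; Harris et al., 2022).

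Vo et al. (2024) brought selection and competition into CSL. In their example, a statistics department and a cyber-security department recruit from one pool of applicants. Each department, or *decision maker* (DM), wants students who would do well anyway. It also wants them to prepare in ways that cause success in its own programme. Under confounding, the covariates that predict success need not be those that cause it. For linear rules with a linear selection effect, Vo et al. show that a DM's best rule is a compromise between the two goals. They attribute this to one parameter vector having to serve both purposes, and they expect the trade-off to persist in richer models.

Their explanation invites a question. Suppose the departments coordinate, separate scoring from selection, interview applicants, run lotteries and make individual conditional offers. Does the trade-off disappear? If it does not, how large is it?

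We show that it remains, for a different reason. Future statisticians and future security experts should prepare differently, but any applicant can reproduce another's covariates at a cost. The average preparation requested of applicants must therefore be a gradient field of their baselines, and the ideal pattern usually is not one. For homogeneous agents we compute the resulting loss exactly (Theorem 3.1) and find its sharp worst case for every configuration of DMs (Theorem 3.4). We then show that homogeneity matters. With private effort technologies, no constant share of both gains can be guaranteed (Theorem 3.7).

Liu et al. (2022) and Augias and Perez-Richet (2023) design selection rules for one selector whose agents invest in a mainly one-dimensional score. Frankel and Kartik (2022) study allocation from manipulable data. Castro-Pires and Georgiadis (2025) show that steeper pay can worsen an applicant pool, and Bentley et al. (2026) study competition in score-based admissions. Our class of mechanisms is in the spirit of Perez-Richet and Skreta (2024).

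Several of our tools are classical. The link between incentives and cyclical monotonicity is due to Rochet (1987). That it can rule out efficiency goes back to Guesnerie and Laffont (1984) and, in several dimensions, to Jehiel and Moldovanu (2001). Randomisation is known to relax incentive constraints (Strausz, 2006; Ederer et al., 2018), and Kováč and Mylovanov (2009) reduce lotteries to two moments under quadratic preferences. To our knowledge, the frontier for competitive selection and the matching bounds on its price are new.

Section 2 sets up the model. Section 3 states the results, Section 4 evaluates them in two examples, and Section 5 concludes. The proofs are in the appendix.

## 2 Causal Strategic Learning with General Selection Mechanisms

**Notations.** We write $[n]=\{1,\dots,n\}$ and $s_+=\max(s,0)$. The Euclidean norm is $|\cdot|$. For random vectors, $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2$.

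There are $n\geq2$ DMs with capacities $\rho_i>0$ that sum to one. Rejection, if present, counts as a DM whose outcomes are zero. As in Vo et al. (2024), an agent with baseline $B\in\mathbb R^m$ chooses an effort vector $e$ at cost $|e|^2/2$. Her covariates and her outcome at DM $i$ are
$$X=B+\mathcal Ee,\qquad Y_i=X^\top\theta_i^*+O_i .$$
The noise $O_i$ may be confounded in any way. We assume that the *effort technology* $M=\mathcal E\mathcal E^\top$ is invertible.

The agent's private *type* is $\omega=(B,M,V,\mu)$. Here $V_i$ is her value for joining DM $i$, and $\mu_i=\mathbb E[B^\top\theta_i^*+O_i\mid\omega]$ is her base performance there. We assume that $|B|^2$, $\operatorname{tr}M$ and $|\mu|$ are integrable. The designer knows the distribution of types and the causal parameters $\theta_i^*$.

**Agents' utilities.** Reaching covariates $x$ costs
$$c_\omega(x)=\tfrac12(x-B)^\top M^{-1}(x-B).$$
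An agent who joins DM $Z$ and receives reward $R$ has utility $R+V_Z-c_\omega(X)$. In Vo et al., $V=0$ and $R$ is a weighted sum of linear scores. We allow any reward.

**Definition 1 (Mechanism).** A mechanism assigns measurably to each type $\omega$ a distribution of $(Z,X,R)$, with expectation $\mathbb E_\omega$. We require that $\mathbb E_\omega|R|<\infty$, that $\mathbb E\,c_\omega(X)<\infty$, and that $\mathbb P(Z=i)=\rho_i$. We also require, for all $\omega,\omega'$ outside a null set,
$$\mathbb E_\omega\big[R+V_Z(\omega)-c_\omega(X)\big]\ \geq\ \mathbb E_{\omega'}\big[R+V_Z(\omega)-c_\omega(X)\big].\tag{1}$$

Every protocol built from messages, lotteries and the observed covariates satisfies (1), since one type can copy another's strategy. Conversely, any distributions satisfying (1) can be implemented by binding offers: the agent reports her type, and $(Z,X,R)$ is drawn accordingly. As usual, indifferent agents report truthfully. Rewards and placements cannot depend on the later outcome $Y_Z$.

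**Decision makers' objectives.** The *selection gain* and the *net improvement* are
$$S=\mathbb E[\mu_Z]-\sum_i\rho_i\mathbb E[\mu_i],\qquad I=\mathbb E\big[(X-B)^\top\theta_Z^*-c_\omega(X)\big].$$
These are the conditional base performance and the conditional performance improvement of Vo et al., summed over DMs with weights $\rho_i$. We measure the first against admission by lottery. From the second we subtract the cost of effort, which takes the place of their norm bound on the rule.

An *assignment* is a probability vector $q(\omega)$ with $\mathbb E q=\rho$. Its selection gain is denoted by $S(q)$. Fix a *best assignment*, which maximises $S(q)$, and let $J$ be drawn from it. The full-information benchmarks are
$$S^*=\max_qS(q),\qquad I^*=\tfrac12\mathbb E\big[\theta_J^{*\top}M\theta_J^*\big].$$
A planner who observed types would attain both. She would send each agent to $J$ and request the change $X-B=M\theta_J^*$.

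## 3 Main Results

Sections 3.1 and 3.2 assume the following counterparts of the homogeneity conditions of Vo et al. Section 3.3 relaxes them.

**H1.** *Common technology:* all agents have the same $M$.

**H2.** *Common preferences:* all agents have the same $V$.

Under H2 we absorb $V_Z$ into the reward and set $V=0$. We write $\beta_i=M^{1/2}\theta_i^*$, and
$$\beta_q=\sum_iq_i(\omega)\beta_i,\qquad \bar\beta=\sum_i\rho_i\beta_i .$$
Under H1 we multiply covariates by $M^{-1/2}$. The technology is then the identity, the causal parameters are the $\beta_i$, and $I^*=\frac12\sum_i\rho_i|\beta_i|^2$.

A field $T(\omega)$ is *cyclically monotone along* a field $\eta(\omega)$ if, outside a null set,
$$\sum_{j=1}^k\big\langle T(\omega_j),\,\eta(\omega_{j+1})-\eta(\omega_j)\big\rangle\leq0\quad\text{whenever }\omega_{k+1}=\omega_1 .$$
By Rockafellar (1966), this holds if and only if $T\in\partial\varphi(\eta)$ almost surely for some proper, lower semicontinuous, convex function $\varphi$.

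### 3.1 Impact of Selection Procedure

**Utility maximisation.** Let $\mathcal K$ be the set of square-integrable fields $a(\omega)$ for which $B+a$ is cyclically monotone along $B$. This set is closed and convex. Let $\Pi$ be the $L^2$ projection onto it.

**Theorem 3.1 (Optimal mechanism).** *Assume H1 and H2.*

*(a) The largest net improvement among mechanisms with assignment $q$ is*
$$I(q)=I^*-\tfrac12\operatorname{dist}(\beta_q,\mathcal K)^2 .$$
*It is attained by drawing $Z$ from $q$ and requesting $X-B=\beta_Z+\sigma_q$, where $\sigma_q=\Pi\beta_q-\beta_q$.*

*(b) For each $\lambda>0$, the function $S(q)+\lambda I(q)$ is concave and attains its maximum. An assignment $q$ is a maximiser if and only if it is a best assignment for the adjusted base performances*
$$\mu_i+\lambda\,\beta_i^\top\sigma_q .$$

Thus one correction $\sigma_q$, shared by all DMs, adjusts both the incentives and the selection criterion. No assumption on the form of the selection effect is needed. With finitely many types, the problem is a convex quadratic programme.

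Vo et al. give an alignment condition that suffices to remove the trade-off for linear rules. For general mechanisms, the following condition is necessary as well as sufficient.

**Corollary 3.2 (No trade-off).** *Assume H1 and H2, with distinct $\beta_i$. Suppose that $B$ determines the type and has a density that is positive on an open convex set and zero elsewhere. Suppose also that the best assignment is unique and deterministic. Then some mechanism attains $(S^*,I^*)$ if and only if there are constants $k_i$ with*
$$J=\arg\max_i\,(\beta_i^\top B+k_i)\quad\text{almost surely.}$$

In words, the trade-off vanishes exactly when the best assignment can be found by ignoring the confounders.

**Published rules.** Theorem 3.1 uses reports and individual offers. These become unnecessary when agents can move only a little relative to the spread of their baselines.

A *published rule* consists of one smooth score $R=f(X)$ and one deterministic selection rule $Z=\delta(X)$. We scale the technology to $\varepsilon M$, keeping the coordinates, the $\beta_i$ and $I^*$ at their values for $\varepsilon=1$. Let $\mathcal G$ be the $L^2$ closure of $\{\nabla u(B):u\in C_c^\infty(\mathbb R^m)\}$, and put
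$$I_0(q)=I^*-\tfrac12\operatorname{dist}(\beta_q,\mathcal G)^2 .$$

**Theorem 3.3 (Published rules).** *Assume H1 and H2, and suppose that $B$ determines the type and has a density.*

*(a) For every $\varepsilon>0$, every mechanism with assignment $q$ has $I/\varepsilon\leq I_0(q)$.*

*(b) Fix $q$ and $\zeta>0$. For all sufficiently small $\varepsilon$, some published rule meets the capacities exactly and attains $S\geq S(q)-\zeta$ and $I/\varepsilon\geq I_0(q)-\zeta$. Every agent's best response to it is unique.*

The orthogonal complement of $\mathcal G$ consists of the fields that are divergence-free after weighting by the density of $B$. In this limit, therefore, the loss is exactly the energy of the rotational part of the desired effort field.

### 3.2 Impact of Competitive Selection

We next ask how large the loss can be over all populations and all forms of confounding. Suppose that some $\beta_i$ is nonzero. The answer depends on the DMs only through their *disagreement*
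$$\kappa=\frac{\sum_i\rho_i|\beta_i-\bar\beta|^2}{\sum_i\rho_i|\beta_i|^2}\in[0,1].$$
A lone selector who admits a fraction $\rho$ has $\kappa=1-\rho$, because the effort of rejected agents is wasted.

Fixed linear scores induce the same effort in every agent. They therefore give $I\leq\frac12|\bar\beta|^2=(1-\kappa)I^*$, whatever the selection rule. The next protocol avoids this limit.

**Definition 2 (Recentred offers).** Fix $t\in[0,1]$.

1. The agent reports her type, and $J$ is drawn from the best assignment at that report.
2. With probability $t$, set $Z=J$. Otherwise draw $Z$ from $\rho$.
3. The agent is placed at $Z$ and is told her score function:
$$R=\theta^\top X-\tfrac12|\theta|^2,\qquad \theta=\beta_Z-t(\beta_J-\bar\beta).$$

The expected slope is $\bar\beta$ for every report, so lying brings no gain. If $B$ determines the type, any fine for missing the covariates predicted by the report makes truthfulness strictly optimal.

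**Theorem 3.4 (Price of selection).** *Assume H1 and H2, and fix any capacities and causal parameters. Let*
$$t_\kappa=\frac{2}{1+\sqrt{1+4\kappa}}\ \geq\ \frac{\sqrt5-1}{2}.$$

*(a) In every population, recentred offers attain*
$$S=tS^*,\qquad I=(1-\kappa t^2)I^* .$$
*At $t=t_\kappa$, they attain the fraction $t_\kappa$ of both benchmarks.*

*(b) Let $\kappa>0$ and $\zeta>0$. There is a population with $S^*>0$, and with each $\mu_i$ linear in $B$, in which every mechanism with $S\geq tS^*$ has*
$$I\leq\big(1-\kappa(t-\zeta)_+^2\big)I^* .$$
*In this population, every mechanism also has $S+I\leq(t_\kappa+\zeta)(S^*+I^*)$.*

Hence $1-\kappa t^2$ is the exact worst-case frontier. No additional freedom in the rule can remove the trade-off. On the other hand, under H1 and H2 it never costs more than $38.2\%$ of the total gain, however many DMs compete.

**Safeguarding the social welfare.** The regulator of Vo et al. seeks to protect admission chances and must know the causal parameters to do so. Recentred offers protect each individual agent, and they let the regulator elicit these parameters from DMs who know them.

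**Corollary 3.5 (Safeguards).** *Assume H1 and H2. Run Definition 2 with $J$ drawn from any fixed assignment.*

*(a) Every agent keeps at least the fraction $t$ of her chance under $J$ of joining each DM.*

*(b) Let each DM report a vector $\hat\beta_i$, to be used in place of $\beta_i$, and pay a fee per seat of $\frac12\big(1-t^2(1-\rho_i)\big)|\hat\beta_i|^2$. Suppose each DM maximises the mean outcome of its own agents minus this fee. Then reporting $\hat\beta_i=\beta_i$ is strictly dominant.*

### 3.3 Impact of Heterogeneous Agents

We now return to the original coordinates, so that $\beta_i=M^{1/2}\theta_i^*$ may depend on the type. Put $A=M^{-1/2}(X-B)$. Let $a(\omega)$ and $\Sigma(\omega)$ be the mean and covariance of $A$ given the type. Together with $q$, they determine the first of the two fields
$$T=\big(q,\ \mathbb E_\omega X,\ \mathbb E_\omega XX^\top\big),\qquad \eta=\big(V,\ M^{-1}B,\ -\tfrac12M^{-1}\big).$$
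Let $C_q(\omega)$ be the covariance of $\beta_Z$ when $Z$ is drawn from $q(\omega)$. The Bures distance is $d(\Sigma,C)=\min_U|\Sigma^{1/2}U-C^{1/2}|_F$, where $U$ ranges over orthogonal matrices and $|\cdot|_F$ is the Frobenius norm.

**Theorem 3.6 (Optimal mechanism, extended).** *Assume neither H1 nor H2. Fix an assignment $q$ and moments $(a,\Sigma)$ with $\mathbb E[|a|^2+\operatorname{tr}\Sigma]<\infty$. Some mechanism induces them if and only if $T$ is cyclically monotone along $\eta$. The largest net improvement among such mechanisms is*
$$\tfrac12\,\mathbb E\Big[\sum_iq_i|\beta_i|^2-|a-\beta_q|^2-d(\Sigma,C_q)^2\Big].$$

Under H1, incentives constrain only the mean of the requested effort, and recentred offers exploit this. A private technology constrains the covariance too. The next theorem measures what that costs.

Call a population *$h$-bounded* if $M_0\preceq M\preceq hM_0$ almost surely for some fixed $M_0$. Let $\rho_{\min}=\min_i\rho_i$.

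**Theorem 3.7 (Price of selection, extended).** *Assume H2 only, and let $h>1$.*

*(a) Every population admits a mechanism with $S=S^*/2$ and $I\geq\sqrt{\rho_{\min}/32}\;I^*$. For each $t\in[0,1]$, every $h$-bounded population admits one with $S=tS^*$ and $I\geq(1-t)I^*/h$. Random linear scores suffice in both cases.*

*(b) For any capacities, there are causal parameters and an $h$-bounded population, with one covariate and $S^*,I^*>0$, in which every mechanism with $S\geq0$ has*
$$I\leq\big(6\sqrt{\rho_{\min}}+2/h\big)I^* .$$

*(c) For equal capacities and $\theta_i^*$ the standard basis of $\mathbb R^n$, there is an $h$-bounded population with $S^*,I^*>0$ in which, for each $t\in[0,1]$, every mechanism with $S\geq tS^*$ has*
$$I\leq h\big(\sqrt{1-t}+n^{-1/2}\big)^2I^* .$$

Parts (a) and (b) give the order $1/h+\sqrt{\rho_{\min}}$ when half of the selection gain is retained. For $n$ equal DMs and unrestricted technologies, this is $1/\sqrt n$. Parts (a) and (c) show that even slight heterogeneity matters. As $h\downarrow1$ and $n\to\infty$, the guaranteed common share tends to $1/2$, whereas under H1 it is at least $0.618$.

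The mechanisms in (a) leave agents indifferent between reports, so they rely on truthful tie-breaking. The upper bounds hold for any tie-breaking.

## 4 Worked Examples

Both examples assume H1 and H2 and are computed in closed form.

**Impact of selection procedure.** Let two departments each take half of a pool with standard Gaussian baselines. Suppose that $\mu_1-\mu_2=\alpha^\top B$ with $\alpha\neq0$, and let $\psi$ be the angle between $\alpha$ and $\beta_1-\beta_2\neq0$. Appendix A.7 shows that the best assignment $q^*$ satisfies
$$I_0(q^*)=\Big(1-\frac{2\kappa}{\pi}\sin^2\psi\Big)I^* .\tag{2}$$
By Theorem 3.3, perfect selection forfeits at least the share $(2\kappa/\pi)\sin^2\psi$ of the ideal improvement, at every scale of manipulation. The trade-off is therefore present in the plainest Gaussian model.

**Impact of competitive selection.** Let $n$ equal departments have orthonormal $\beta_i$, so that $\kappa=1-1/n$. Table 1 shows the share of both benchmarks that three approaches guarantee. The coin flip randomises between the cases $t=1$ and $t=0$ of Definition 2.

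| $n$ | Fixed linear scores, $1-\kappa$ | Coin flip, $1/(1+\kappa)$ | Recentred offers, $t_\kappa$ |
|---|---|---|---|
| $2$ | 0.500 | 0.667 | **0.732** |
| $10$ | 0.100 | 0.526 | **0.636** |
| $\to\infty$ | 0 | 0.500 | **0.618** |

*Table 1: Guaranteed share of both $S^*$ and $I^*$. By Theorem 3.4, no mechanism improves on the last column.*

## 5 Conclusion

The conflict between selecting agents and improving them survives every enlargement of the class of rules allowed by Definition 1. For homogeneous agents, its size is a projection distance, and its worst case is set by the disagreement between the DMs' causal parameters. With private technologies, it can consume almost all of the ideal improvement at a highly selective DM.

These results concern coordinated DMs, linear outcomes, quadratic costs and unrestricted rewards. The upper bounds apply also to uncoordinated DMs who meet the same capacities, and to restricted rewards. It remains open how much of the frontier is attainable when admission is the only prize, and how quickly the optimal correction $\sigma_q$ can be learned from data.

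## A Proofs of the Main Results

We prove Theorem 3.6 first, since Theorem 3.1 builds on it. Completing the square gives an identity used throughout:
$$I=\mathbb E\big[\beta_Z^\top A-\tfrac12|A|^2\big]=\tfrac12\mathbb E|\beta_Z|^2-\tfrac12\mathbb E|A-\beta_Z|^2 .\tag{3}$$
Under H1, the term $\frac12\mathbb E|\beta_Z|^2$ equals $I^*$ for every assignment.

### A.1 Optimal Mechanism, extended (Theorem 3.6)

*Implementability.* This is Rochet's argument. Let $r(\omega)=\mathbb E_\omega R$. Up to a term depending only on $\omega$, type $\omega$ obtains $r(\omega')+\langle\eta(\omega),T(\omega')\rangle$ by imitating $\omega'$. With $F=r+\langle\eta,T\rangle$, condition (1) reads
$$F(\omega)\geq F(\omega')+\big\langle T(\omega'),\eta(\omega)-\eta(\omega')\big\rangle .$$
Summing around a cycle gives cyclical monotonicity. Conversely, if $T\in\partial\varphi(\eta)$, then the reward $r=\varphi(\eta)-\langle\eta,T\rangle$ satisfies the displayed inequality.

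*Upper bound.* Condition on $\omega$. Write $A-a=\Sigma^{1/2}N'$ and $\beta_Z-\beta_q=C_q^{1/2}N$, where $N$ and $N'$ are centred with identity covariance. If a covariance is singular, add independent noise on its kernel. The matrix $K=\mathbb E_\omega[N'N^\top]$ has operator norm at most one, and
$$\mathbb E_\omega|A-\beta_Z|^2=|a-\beta_q|^2+\operatorname{tr}\Sigma+\operatorname{tr}C_q-2\operatorname{tr}\big(\Sigma^{1/2}KC_q^{1/2}\big).$$
The last trace is linear in $K$, so it is maximised at an orthogonal matrix. The right-hand side is therefore at least $|a-\beta_q|^2+d(\Sigma,C_q)^2$. This is the bound of Gelbrich (1990).

*Attainment.* Draw $Z$ from $q$, form $N$ as above, and request $A=a+\Sigma^{1/2}UN$. Here $U$ is a measurably chosen minimiser in the definition of $d$. This request has the prescribed moments and gives equality. Substituting in (3) proves the theorem. ∎

### A.2 Optimal Mechanism (Theorem 3.1)

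The cycle inequalities are linear in $B+a$ and survive almost sure limits. Hence $\mathcal K$ is convex and closed, and it contains $0$.

Under H1 and H2, the only component of $\eta$ that varies is $B$. By A.1, the distributions of $(Z,X)$ are implementable exactly when $a\in\mathcal K$. Jensen's inequality in (3) gives $I\leq I^*-\frac12\|a-\beta_q\|^2$, with equality for $A=\beta_Z+a-\beta_q$. Choosing $a=\Pi\beta_q$ proves (a).

Assignments form a bounded, closed, convex subset of $L^2$, which is weakly compact. On this set $S$ is affine, and it is norm-continuous by dominated convergence. The function $y\mapsto\frac12\operatorname{dist}(y,\mathcal K)^2$ is convex and differentiable, with gradient $y-\Pi y$. Thus $S+\lambda I$ is concave and norm-continuous. It is therefore weakly upper semicontinuous and attains its maximum.

Its derivative at $q$ towards another assignment $q'$ is
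$$\mathbb E\sum_i(q_i'-q_i)\big(\mu_i+\lambda\beta_i^\top\sigma_q\big).$$
By concavity, $q$ is optimal exactly when this is nonpositive for every $q'$. This proves (b). ∎

### A.3 No Trade-off (Corollary 3.2)

By Theorem 3.1, $(S^*,I^*)$ is attainable exactly when $\beta_J\in\mathcal K$. If $J$ has the stated form, then $B+\beta_J$ is a subgradient at $B$ of $\frac12|b|^2+\max_i(\beta_i^\top b+k_i)$. So $\beta_J\in\mathcal K$.

Conversely, suppose that $B+\beta_J\in\partial\varphi(B)$ almost surely. Then $\varphi$ is finite on the open convex set carrying $B$. On that set, $u=\varphi-\frac12|b|^2$ is locally Lipschitz, and $\nabla u=\beta_J$ almost everywhere.

Fix a unit vector $v$. On almost every line parallel to $v$, the derivative $g(s)$ of $u$ lies in the finite set $\{\beta_i^\top v\}$ for almost all $s$. Convexity of $\varphi$ gives $g(s')-g(s)\geq-(s'-s)$ for $s'>s$. Hence $g$ cannot decrease over a step shorter than the smallest gap in that finite set. Chaining such steps shows that $g$ is nondecreasing.

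So $u$ is convex on almost every line in each direction, and by continuity it is convex. It has a single supporting affine function $\beta_i^\top b+k_i$ of each slope $\beta_i$, and it equals that function wherever $\nabla u=\beta_i$. Thus $J$ maximises $\beta_i^\top B+k_i$ almost surely. Ties have probability zero because the $\beta_i$ are distinct. ∎

### A.4 Published Rules (Theorem 3.3)

The following lemma is a classical construction from the calculus of variations (see Kinderlehrer and Pedregal, 1991). We include a proof.

**Lemma A.1.** *Let $p$ be a probability vector, and let $\sum_ip_iv_i=0$ with $v_i\in\mathbb R^m$. For every $\zeta>0$, there are $w\in C_c^\infty((0,1)^m)$ and a Borel map $z:(0,1)^m\to[n]$ such that $\{z=i\}$ has volume $p_i$ and $\int|\nabla w-v_z|^2\leq\zeta$.*

*Proof.* Call a finitely supported distribution *realisable* if it is the distribution of $\nabla w$ at a uniform point of a bounded open convex set $D$, for a Lipschitz function $w$ that vanishes outside $D$.

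By Vitali's covering theorem, any box is, up to a null set, a countable disjoint union of sets $b_0+rD$. Placing $r\,w((b-b_0)/r)$ on each of them realises the same distribution on the box. Cutting the unit cube into slabs then shows that finite mixtures of realisable distributions are realisable.

Let $y_0,\dots,y_m$ be the vertices of a simplex with $0$ in its interior. The function $\min\{0,\max_jy_j^\top b-1\}$ vanishes outside a bounded simplex. Inside it, the gradient takes the values $y_j$ and integrates to zero. So the unique centred distribution on $y_0,\dots,y_m$ is realisable.

The centred distributions on $\{v_i\}$ form a polytope whose vertices have affinely independent supports. Each vertex is a limit of the distributions just constructed: complete its support to a simplex with points of small weight, and subtract the mean. Hence some distribution realised on the cube can be coupled to $\sum_ip_i\delta_{v_i}$ with arbitrarily small mean squared distance.

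Splitting the finitely many level sets of $\nabla w$ according to this coupling defines $z$. Finally, approximate $w$ in $H_0^1$ by a smooth compactly supported function. ∎

*Main proof.* Write $X-B=\varepsilon A$, so that the cost is $\varepsilon|A|^2/2$. Then (3) becomes $I/\varepsilon=I^*-\frac12\|A-\beta_Z\|^2$.

(a) By A.1, $B+\varepsilon a\in\partial\varphi(B)$ for a convex $\varphi$, where $a=\mathbb E_\omega A$. Since $B$ has a density, $B+\varepsilon a=\nabla\varphi(B)$ almost surely.

Every square-integrable gradient of a convex function belongs to $\mathcal G$ (compare Ambrosio et al., 2005, Section 8.5). Indeed, the Moreau envelopes $\varphi_k$ have Lipschitz gradients. Wherever $\varphi$ is differentiable, they satisfy $|\nabla\varphi_k|\leq|\nabla\varphi|$ and $\nabla\varphi_k\to\nabla\varphi$, so the convergence holds in $L^2$. Cutting $\varphi_k$ off smoothly between radii $r$ and $2r$ changes its gradient by at most $C_k(1+|b|)\mathbf 1\{|b|\geq r\}$, which tends to zero in $L^2$. Mollification then approximates the gradient uniformly.

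The same argument applies to $B$, the gradient of $\frac12|b|^2$. Hence $a\in\mathcal G$, and Jensen's inequality gives (a).

(b) Choose $u_0\in C_c^\infty$ with $\|\nabla u_0-\beta_q\|$ close to $\operatorname{dist}(\beta_q,\mathcal G)$. Approximate $q$ in $L^2$ by a probability vector $q'(b)$ that is constant on each of finitely many disjoint cubes and equals $(1,0,\dots,0)$ elsewhere. Outside the cubes, set $w=0$ and $z=1$.

On each cube, apply Lemma A.1 with $p=q'$ and $v_i=\beta_i-\beta_{q'}$. Tile the cube with $k^m$ copies of the result, rescaled so as to preserve gradients. As $k\to\infty$, a bounded periodic function rescaled in this way converges to its mean against every integrable function. We apply this to the density of $B$ and to its products with the $\mu_i$. This yields $w\in C_c^\infty$ and $z:\mathbb R^m\to[n]$ for which
$$\|\nabla w-(\beta_z-\beta_q)\|,\qquad \Big|\mathbb E\mu_z-\mathbb E\sum_iq_i\mu_i\Big|,\qquad \max_i|\mathbb P(z=i)-\rho_i|$$
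are all as small as we wish. Since $B$ has no atoms, changing $z$ on a set of small probability restores the capacities exactly. The first two quantities remain small.

Put $u=u_0+w$. Then $\|\nabla u-\beta_z\|$ is as close as we wish to $\operatorname{dist}(\beta_q,\mathcal G)$. For small $\varepsilon$, the function $\varphi=\frac12|b|^2+\varepsilon u$ is smooth and strongly convex, so $\nabla\varphi$ is a diffeomorphism. With $\varphi^*$ its convex conjugate, publish
$$f(x)=\frac{\frac12|x|^2-\varphi^*(x)}{\varepsilon},\qquad \delta=z\circ(\nabla\varphi)^{-1}.$$
An agent with baseline $b$ who chooses $x$ obtains $\big(b^\top x-\varphi^*(x)-\frac12|b|^2\big)/\varepsilon$. The unique maximiser is $x=\nabla\varphi(b)$. Thus $A=\nabla u(B)$ and $Z=z(B)$, which proves (b). ∎

### A.5 Price of Selection (Theorem 3.4 and Corollary 3.5)

Put $v_i=\beta_i-\bar\beta$ and $W=\sum_i\rho_i|v_i|^2=2\kappa I^*$. Note that $t_\kappa=1-\kappa t_\kappa^2$.

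(a) Given $\theta$, the agent's unique best choice is $X=B+\theta$, which yields utility $\theta^\top B$. For every value of $J$,
$$\mathbb E[\theta\mid J]=t\beta_J+(1-t)\bar\beta-t(\beta_J-\bar\beta)=\bar\beta .$$
Her expected utility is therefore $\bar\beta^\top B$ for every report, and truthfulness is optimal.

The assignment mixes $J$ with the lottery, so it meets the capacities and has $S=tS^*$. Since $A-\beta_Z=-tv_J$, identity (3) gives $I=I^*-t^2W/2=(1-\kappa t^2)I^*$.

(b) Draw $J$ from $\rho$, and set
$$B=-\zeta v_J,\qquad \mu_i=t_\kappa\,v_i^\top v_J .$$
Each $\mu_i$ is linear in $B$ and has mean zero. By Cauchy–Schwarz, $S=t_\kappa\mathbb E[v_Z^\top v_J]\leq t_\kappa W$, with equality at $Z=J$. So $S^*=t_\kappa W$.

Consider any mechanism, and define $s$ by $S=sS^*$. Then $\mathbb E[\beta_q^\top v_J]=sW$. Apply the two-cycle inequality to two independent types and take expectations. Since $\mathbb EB=0$, this gives $\mathbb E[B^\top(B+a)]\geq0$, that is, $\mathbb E[a^\top v_J]\leq\zeta W$. Hence
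$$\|\beta_q-a\|\sqrt W\ \geq\ \mathbb E\big[(\beta_q-a)^\top v_J\big]\ \geq\ (s-\zeta)W .$$
By (3) and Jensen's inequality, $I\leq(1-\kappa y^2)I^*$ with $y=(s-\zeta)_+$. This is the first claim.

For the second claim, use $s\leq y+\zeta$ and $S^*=2\kappa t_\kappa I^*$:
$$S+I\leq(2\kappa t_\kappa y+1-\kappa y^2)I^*+\zeta S^*\leq(1+\kappa t_\kappa^2)I^*+\zeta S^*=t_\kappa(S^*+I^*)+\zeta S^* .$$
This completes the proof. ∎

*Proof of Corollary 3.5.* Part (a) follows from $\mathbb P(Z=i\mid\omega)=t\,\mathbb P(J=i\mid\omega)+(1-t)\rho_i$.

For (b), agents remain truthful whatever the DMs report, and placements do not depend on the DMs' reports. We have $\mathbb P(J=j\mid Z=i)=t\mathbf 1\{j=i\}+(1-t)\rho_j$. With $w_i=1-t^2(1-\rho_i)>0$, it follows that
$$\mathbb E[\theta\mid Z=i]=w_i\hat\beta_i+t^2\sum_{j\neq i}\rho_j\hat\beta_j .$$
The payoff of DM $i$ is thus $w_i\big(\beta_i^\top\hat\beta_i-\frac12|\hat\beta_i|^2\big)$ plus terms that do not involve its report. The unique maximiser is $\hat\beta_i=\beta_i$. ∎

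### A.6 Price of Selection, extended (Theorem 3.7)

Write $r=\rho_{\min}\leq1/2$, $\bar\theta=\sum_i\rho_i\theta_i^*$ and $G=\frac12\mathbb E\sum_i\rho_i\theta_i^{*\top}M\theta_i^*$.

(a) In both mechanisms below, the reward does not depend on the report, so truthfulness is optimal. An agent facing the score $\theta^\top X$ chooses $X=B+M\theta$.

*First mechanism.* With probability $t$, set $Z=J$ and $R=0$. Otherwise draw $Z$ from $\rho$ and announce $R=\theta_Z^{*\top}X$. Then $S=tS^*$ and $I=(1-t)G$. In an $h$-bounded population,
$$G\geq\tfrac12\sum_i\rho_i\theta_i^{*\top}M_0\theta_i^*\geq I^*/h,$$
which proves the second claim.

If $G\geq I^*/4$, taking $t=1/2$ also proves the first claim, because $1/8\geq\sqrt{r/32}$. Assume from now on that $G<I^*/4$. Note that $G\geq rI^*>0$.

*Second mechanism.* Draw independent fair signs $\xi_i$, and announce $R=\theta^\top X$ with $\theta=\lambda\sum_i\xi_i\theta_i^*$. Set $Z=J$ if $\xi_J=1$, and otherwise draw $Z$ from $\rho$. The capacities hold, and $S=S^*/2$. Averaging over the signs and then applying Cauchy–Schwarz and Jensen gives
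$$\mathbb E\big[\theta_Z^{*\top}M\theta\big]=\tfrac\lambda2\,\mathbb E\big[(\theta_J^*-\bar\theta)^\top M\theta_J^*\big]\geq\lambda\big(I^*-\sqrt{GI^*}\big)\geq\tfrac12\lambda I^* .$$
The expected cost is $\frac12\lambda^2\,\mathbb E\sum_i\theta_i^{*\top}M\theta_i^*\leq\lambda^2G/r$. With $\lambda=rI^*/(4G)$, we obtain $I\geq r(I^*)^2/(16G)$.

The first mechanism with $t=1/2$ gives $G/2$. The larger of these two values is at least their geometric mean, which is $\sqrt{r/32}\,I^*$.

(b) Let $\rho_1=r$, $B=0$ and $\theta_1^*=1$. For $i\neq1$, let $\theta_i^*=\mu_i=0$. Put $p=\sqrt{r/2}$, and take three groups.

| Group | Mass | $M$ | $\mu_1$ |
|---|---|---|---|
| suited | $r$ | $\max(0.99,\,1/h)$ | $p$ |
| coached | $p$ | $1$ | $-1$ |
| others | $1-r-p$ | $1/h$ | $0$ |

Every best assignment sends exactly the suited agents to DM 1. So $S^*>0$ and $I^*\geq0.495\,r$.

Consider a mechanism with $S\geq0$. The lottery's mean base performance is at least $-rp$, and suited agents contribute at most $rp$. Hence DM 1 admits a mass of at most $2rp$ of coached agents.

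Let $w$ be the mean of $X^2$ among coached agents. Their effort is strictly cheaper than that of suited agents. Adding the two instances of (1) between these groups shows that the mean of $X^2$ among suited agents is at most $w$. By Cauchy–Schwarz, the two groups together contribute to $I$ at most
$$r\sqrt w+\sqrt{2rp\cdot pw}-\tfrac12pw=2r\sqrt w-\tfrac12pw\leq\frac{2r^2}{p}=2\sqrt2\,r^{3/2}.$$
Each remaining agent contributes at most $1/(2h)$ if placed at DM 1, and at most zero otherwise. Therefore
$$I\leq2\sqrt2\,r^{3/2}+\frac{r}{2h}\leq\big(6\sqrt r+2/h\big)I^* .$$

(c) Let $J$ be uniform on $[n]$, with $B=0$ and $\mu_i=\mathbf 1\{i=J\}$. Give type $J$ the cost $\frac12|x|^2+\frac12(h-1)x_J^2$. This population is $h$-bounded, with $S^*=1-1/n$ and $I^*=1/(2h)$.

Adding the two instances of (1) between types $j$ and $l$ gives
$$\mathbb E_jX_j^2+\mathbb E_lX_l^2\leq\mathbb E_jX_l^2+\mathbb E_lX_j^2 .$$
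Averaging over all pairs $(j,l)$ yields $\mathbb EX_J^2\leq w/n$, where $w=\mathbb E|X|^2$. Moreover, $S\geq tS^*$ implies $\mathbb P(Z\neq J)\leq1-t$. Splitting on the event $Z=J$ and applying Cauchy–Schwarz, we obtain
$$I\leq\sqrt{w/n}+\sqrt{(1-t)w}-\tfrac12w\leq\tfrac12\big(n^{-1/2}+\sqrt{1-t}\big)^2 .$$
Since $hI^*=1/2$, this is the claim. ∎

### A.7 The Gaussian Example (Equation 2)

Rotate the coordinates so that $\alpha$ is a positive multiple of the first basis vector $e_1$ and
$$\tfrac12(\beta_1-\beta_2)=\sqrt W\,(\cos\psi\,e_1+\sin\psi\,e_2),\qquad W=2\kappa I^* .$$
The best assignment selects on the sign of $B_1$, so
$$\beta_{q^*}=\bar\beta+\sqrt W\,(\cos\psi\,e_1+\sin\psi\,e_2)\operatorname{sgn}B_1 .$$
Both $\bar\beta$ and $e_1\operatorname{sgn}B_1$ are gradients of convex functions, so they lie in $\mathcal G$. It remains to find the distance from $e_2\operatorname{sgn}B_1$ to $\mathcal G$.

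Let $H_\gamma$ be the orthonormal Hermite polynomials, indexed by multi-indices of total degree $|\gamma|$. The fields $\nabla H_\gamma/\sqrt{|\gamma|}$, for $\gamma\neq0$, form an orthonormal basis of $\mathcal G$. Expand $\operatorname{sgn}b_1=\sum_kg_kH_k(b_1)$. The inner product of $e_2\operatorname{sgn}B_1$ with $\nabla H_\gamma$ is $g_k$ when $\gamma=(k,1,0,\dots,0)$, and it is zero otherwise.

Sheppard's formula states that $\sum_kg_k^2s^k=\frac2\pi\arcsin s$. The projection onto $\mathcal G$ therefore has squared norm
$$\sum_k\frac{g_k^2}{k+1}=\int_0^1\frac2\pi\arcsin s\,ds=1-\frac2\pi .$$
Hence $\operatorname{dist}(\beta_{q^*},\mathcal G)^2=\frac2\pi W\sin^2\psi$, which gives (2). ∎
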